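# The Fisher Volume of Linear Systems: A Canonical Prior for Bayesian System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian identification of linear time-invariant (LTI) systems in canonical form requires a prior on the canonical parameters. For multivariable systems, even a flat prior can depend on which form is chosen. We ask what the form-independent Jeffreys prior is, and whether it can be normalized. For white inputs and any input and output dimensions, with or without process noise, we express the Fisher determinant through two Gramians and the poles. The same argument gives the inverse Fisher information in closed form. We then prove that the output-error prior is proper on every Hankel-norm ball, without a stability margin, and improper on every $H_2$ ball. For single-input single-output systems we find the exact law of the Hankel singular values, a product of two Pfaffians, and show that the normalizing constant at order $n$ is $e^{O(n)}/n!$.

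## 1. Introduction

State-space models of LTI systems are redundant: changing the state basis alters the matrices $(A,B,C)$ but not the input-output behavior. Bryutkin, Levine, Urteaga, and Marzouk [1] remove this redundancy by performing Bayesian inference in a canonical form. For single-input single-output (SISO) systems, they construct stable priors from eigenvalues and give recursions for the Fisher information matrix (FIM) that governs their Bernstein–von Mises (BvM) theorem. They leave prior specification for multi-input multi-output (MIMO) systems as future work.

The MIMO case has an additional obstacle. There are many overlapping canonical forms, and a prior that is uniform in one need not be uniform in another. The Jeffreys prior [9], whose density is the square root of the Fisher determinant, is the same in all of them. Its total mass also enters the minimax cost of prediction and the minimum description length criterion [3, 17]. This leads to the question studied here:

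*What is the Jeffreys prior on stable systems of a given order, and on which classes of systems is it a probability distribution?*

Neither part is immediate. The FIM is a dense matrix of output sensitivities. Moreover, when the poles approach the unit circle the system is very sensitive to its parameters, so a bounded class of systems can have infinite Fisher volume.

For scalar ARMA models, the FIM factors through a resultant matrix, which gives its determinant [12, 13]. For multivariable models, earlier work provides singularity criteria [11] and symbolic algorithms [16]. The closest determinant result is due to Wertz, Gevers, and Hannan [19]. They show that the overlapping forms of an innovations model without inputs all have the same Fisher determinant. We compute this common value, and extend the formula to models with inputs, where the invariance fails.

The Riemannian view of the set of systems is developed in [6]. Asymptotic covariances have been described by reproducing kernels of the tangent space [8], with explicit SISO expressions in [14, 15]. We also use the inverse spectral theory of Gérard and Grellier [4], which parameterizes SISO systems by the spectra of two Hankel operators. Their theorem identifies the symplectic volume of *complex* rational functions. The symplectic form vanishes on the real systems, so it does not give the volume needed here. We know of no earlier closed form for the MIMO Fisher determinant, or of earlier results on its integrability at general order.

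### 1.1. Contributions and outline

- **Closed-form Fisher information.** We give the determinant of the FIM in every canonical form, and the BvM variance of every invariant quantity of interest. Both require only two Lyapunov equations and standard matrix operations (Section 3).
- **A proper prior without a stability margin.** We prove that Hankel-norm balls have finite Fisher volume in all dimensions, while $H_2$ balls never do (Section 4).
- **An exact law for Hankel singular values.** For SISO systems we write the prior as an explicit product in spectral coordinates. We deduce the growth of its normalizing constant and a conditioning bound for its samples (Section 5).

Section 2 fixes the setting and Section 6 concludes. All proofs are in the appendices.

## 2. Canonical forms and the Fisher volume

**Notation and conventions.** The state and output dimensions are $n$ and $p$. The norm $\|\cdot\|$ is the Frobenius norm. For $G(z)=\sum_{k\ge0}G_kz^{-k}$ we put $\|G\|_2^2=\sum_k\|G_k\|^2$, and $\|G\|_\infty$ is the largest operator norm of $G$ on the unit circle. A matrix is stable if its spectral radius is less than one.

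We consider
$$x_{t+1}=Ax_t+Bv_t,\qquad y_t=Cx_t+e_t,\qquad v_t\in\mathbb R^m,$$
in two versions.

- In the *output-error model*, $v_t=u_t$ is the known input, and we set $K=0$. This is the model of [1] without process noise.
- In the *innovations model*, $v_t=(u_t,e_t)$ and $B=[B_u,K]$, with $K$ unknown. This is the steady-state Kalman form of a model with unknown process noise. Without $u_t$, it is a vector ARMA model.

**Assumption 1** (White input and noise). The sequences $u_t$ and $e_t$ are independent, and each is iid standard Gaussian. The triple $\theta=(A,B,C)$ is minimal, and both $A$ and $\bar A=A-KC$ are stable.

Other fixed positive definite covariances reduce to this case by linear changes of $u$ and $y$. As in the experiments of [1], there is no feedthrough.

The group $\mathrm{GL}(n)$ acts freely on minimal triples by $g\cdot\theta=(g^{-1}Ag,\,g^{-1}B,\,Cg)$. The orbits satisfying Assumption 1 form a manifold $\mathcal S$ of dimension $d=n(m+p)$ [5]. The directions tangent to an orbit are
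$$\Gamma(S)=(AS-SA,\,-SB,\,CS),\qquad S\in\mathbb R^{n\times n}.$$

**Definition 2.1** (Canonical form). A canonical form is a smooth map $\vartheta\mapsto\theta(\vartheta)$, defined on an open subset of $\mathbb R^d$, that induces a chart of $\mathcal S$. Its *gauge factor* $j(\vartheta)$ is the absolute determinant of
$$(\delta\vartheta,S)\mapsto\partial_\vartheta\theta\,\delta\vartheta+\Gamma(S).$$

The usual MIMO examples are the *selection forms*. One fixes $n_1+\dots+n_m=n$ and takes as state basis the vectors $A^kb_i$, $0\le k<n_i$, where the $b_i$ are the columns of $B$. This fixes $n$ columns of $[B,A]$. The remaining columns and $C$ are free. These finitely many forms cover $\mathcal S$ [5, 10].

**Lemma 2.2** (Gauge factors).

(a) We have $j\equiv1$ for the selection forms, the SISO controller form, and their transposes and state permutations. This includes all eight SISO forms listed in [1].

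(b) In the coordinates $\theta=g\cdot\theta(\vartheta)$, Lebesgue measure on triples is $|\det g|^{p-m}j(\vartheta)\,d\vartheta\,d_Hg$. Here $d_Hg=|\det g|^{-n}dg$ is Haar measure.

Put $G(z)=C(zI-A)^{-1}B$ and $H(z)=I+C(zI-A)^{-1}K$. A parameter perturbation changes the prediction error by $-H^{-1}\delta G\,v$. The asymptotic FIM per observation [5] is therefore given by
$$\delta\vartheta^\top\mathcal I(\vartheta)\,\delta\vartheta=\|H^{-1}\delta G\|_2^2. \tag{2.1}$$

**Definition 2.3** (Fisher volume). The Fisher volume is the measure $d\mathrm{Vol}=\sqrt{\det\mathcal I(\vartheta)}\,d\vartheta$ on $\mathcal S$. It does not depend on the canonical form. The *Jeffreys prior* on a set of finite positive volume is the normalized restriction of $\mathrm{Vol}$.

## 3. Fisher information in closed form

Define the positive definite Gramians $P,Q$ and the positive number $\Pi$ by
$$P=APA^\top+BB^\top,\qquad Q=\bar A^\top Q\bar A+C^\top C,$$
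$$\Pi=\det(I-\bar A\otimes A)=\prod_{i,k}\bigl(1-\lambda_i(\bar A)\lambda_k(A)\bigr).$$

**Theorem 3.1** (Fisher determinant). *Under Assumption 1, in either model and in every canonical form,*
$$\sqrt{\det\mathcal I(\vartheta)}=j(\vartheta)\,\frac{(\det P)^{p/2}(\det Q)^{m/2}}{\Pi}. \tag{3.1}$$

For the forms in Lemma 2.2(a), the prior density can thus be evaluated in $O(n^3+n^2(m+p))$ operations, without computing any sensitivity. The proof, in Appendix A, constructs a complement to the orbit directions on which the Fisher metric is Euclidean.

**Remark 3.2** (Flat priors). Suppose two forms with $j=1$ describe the same system, with $\theta'=g\cdot\theta$. Then (3.1) gives $d\vartheta'=|\det g|^{p-m}d\vartheta$. Flat priors in these forms therefore agree when $m=p$, which recovers the invariance in [19]. For $m\ne p$ they generally differ.

The prior can also be used without selecting a canonical form.

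**Corollary 3.3** (Standard parameterization). *Let $\mathcal E\subset\mathcal S$ have finite positive volume. The density on triples proportional to*
$$\mathbf 1_{\mathcal E}\;\frac{(\det P)^{(n+p)/2}(\det Q)^{m/2}}{\Pi}\;e^{-\operatorname{tr}P}$$
*is proper, and it induces the Jeffreys prior on $\mathcal E$.*

We next consider a quantity of interest $f$. When a BvM theorem holds, its posterior is asymptotically normal with variance $\mathsf v(f)/T$, where $T$ is the sample size and $\mathsf v(f)=\nabla_\vartheta f^\top\mathcal I^{-1}\nabla_\vartheta f$.

**Theorem 3.4** (Inverse Fisher information). *Let $f(A,B,C)$ be smooth, real-valued, and invariant under similarity. Let $f_A,f_B,f_C$ be its gradients at any realization satisfying Assumption 1. Then*
$$\begin{aligned}\mathsf v(f)={}&\|Q^{-1/2}f_AP^{-1/2}\|^2+\|Q^{-1/2}f_B\|^2+\|(f_C+K^\top f_A)P^{-1/2}\|^2\\&-\|Q^{-1/2}(A^\top f_A+C^\top f_C)P^{-1/2}\|^2.\end{aligned}$$

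**Corollary 3.5** (Poles). *Let $\lambda$ be a simple eigenvalue of $A$, with $Ar=\lambda r$, $\ell^*A=\lambda\ell^*$, and $\ell^*r=1$. Then*
$$\mathsf v(\operatorname{Re}\lambda)+\mathsf v(\operatorname{Im}\lambda)=\bigl[(1-|\lambda|^2)\,\ell^*Q^{-1}\ell+\|K^\top\ell\|^2\bigr]\,r^*P^{-1}r.$$

As a check, take the ARMA(1,1) model with $A=a$, $K=1$, and $\bar A=c$. The formulas return the classical values
$$\det\mathcal I=\frac{(a-c)^2}{(1-a^2)(1-c^2)(1-ac)^2},\qquad \mathsf v(a)=\frac{(1-a^2)(1-ac)^2}{(a-c)^2}.$$

## 4. Prior normalization

In the output-error model, the Hankel singular values $\sigma_1\ge\dots\ge\sigma_n>0$ are the square roots of the eigenvalues of $PQ$. The largest is the Hankel norm, and $\sigma_1\le\|G\|_\infty$. Let
$$\mathcal B_\gamma=\{G\in\mathcal S:\sigma_1\le\gamma\}.$$
This set is not compact. It contains nearly nonminimal systems and systems with poles arbitrarily close to the unit circle.

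**Theorem 4.1** (Propriety). *Let $n,m,p\ge1$ and $\gamma>0$.*

*(a) In the output-error model, $\mathrm{Vol}(\mathcal B_\gamma)=\gamma^dV_{n,m,p}$ with $0<V_{n,m,p}<\infty$.*

*(b) In the output-error model, $\mathrm{Vol}\{\|G\|_2\le\gamma\}=\infty$.*

*(c) In the innovations model, $\mathrm{Vol}\{\|G\|_\infty\le\gamma,\ \|H^{-1}\|_\infty\le\gamma\}<\infty$.*

A bound on the peak gain therefore suffices to normalize the prior, while a bound on the output variance does not. The divergence in (b) comes from a slow mode of fixed energy, whose Hankel norm grows as its pole approaches the circle.

The finiteness statements extend to stationary inputs with bounded spectral density, since their Fisher metric is at most a constant multiple of (2.1). The proof of Theorem 4.1 is in Appendix B.

## 5. Priors on Hankel singular values

We now specialize to the SISO output-error model and write $V_n=V_{n,1,1}$. Consider the symmetric Hankel operator and its shift,
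$$\mathcal H=(G_{i+k+1})_{i,k\ge0},\qquad \mathcal H'=(G_{i+k+2})_{i,k\ge0}.$$
Let $\mu_1,\dots,\mu_n$ and $\nu_1,\dots,\nu_n$ be their $n$ eigenvalues of largest modulus, in decreasing order of modulus. Then $\sigma_i=|\mu_i|$. Put $\tau_i=|\nu_i|$ and
$$\mathcal D=\{(\mu,\nu)\in\mathbb R^{2n}:\ \sigma_1>\tau_1>\sigma_2>\dots>\sigma_n>\tau_n>0\}.$$

**Theorem 5.1** (Spectral form of the prior). *The map $G\mapsto(\mu,\nu)$ is a diffeomorphism from an open subset of $\mathcal S$, whose complement is null, onto $\mathcal D$. In these coordinates,*
$$d\mathrm{Vol}=\prod_{i<k}\frac{\mu_i-\mu_k}{\mu_i+\mu_k}\,\frac{\nu_i-\nu_k}{\nu_i+\nu_k}\;d\mu\,d\nu. \tag{5.1}$$

The parameterization is that of Gérard and Grellier [4]; the new statement is (5.1). Every point of $\mathcal D$ is a stable minimal system. In contrast with eigenvalue priors, there is no need to distinguish real from complex poles.

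Define the antisymmetric kernels
$$\kappa(x,y)=\frac{x^2+y^2}{x^2-y^2},\qquad \Phi(x,y)=\frac{x^2-y^2}{2}\log\frac{x+y}{|x-y|},$$
both taken to be zero on the diagonal.

**Corollary 5.2** (Law of the Hankel singular values). *Under $\mathrm{Vol}$, the values $\sigma_1>\dots>\sigma_n$ have density*
$$4^n\operatorname{Pf}[\kappa(\sigma_i,\sigma_k)]\;\operatorname{Pf}[\Phi(\sigma_i,\sigma_k)].$$
*For odd $n$, the two antisymmetric matrices are bordered by the last columns $(1,\dots,1)^\top$ and $(\sigma_1,\dots,\sigma_n)^\top$, respectively.*

For $n=1$ the density is $4\sigma_1$. Thus $V_1=2$, and the pole $\nu_1/\mu_1$ is uniform on $(-1,1)$. For $n=2$ the density is
$$8(\sigma_1^2+\sigma_2^2)\log\frac{\sigma_1+\sigma_2}{\sigma_1-\sigma_2},\qquad\text{so}\qquad V_2=\frac{2+16\log2}{3}.$$
This density diverges on the diagonal: the two Hankel singular values attract, unlike the eigenvalues of the classical random matrix ensembles.

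**Theorem 5.3** (Large order). *There are absolute constants $c_1,c_2,c_3>0$ such that, for all $n\ge1$,*
$$\frac{c_1^n}{n!}\le V_n\le\frac{c_2^n}{n!}.$$
*Under the Jeffreys prior on $\mathcal B_\gamma$, for every $\varepsilon>0$,*
$$\mathbb P\bigl((\sigma_1\cdots\sigma_n)^{1/n}\le\varepsilon\gamma\bigr)\le(c_3\varepsilon)^{n/2}.$$

The first statement evaluates Rissanen's complexity expression [17]:
$$\frac d2\log\frac T{2\pi}+\log\mathrm{Vol}(\mathcal B_\gamma)=n\log\frac{T\gamma^2}{n}+O(n).$$
The second shows that the geometric mean of the Hankel singular values is comparable to the largest one, except with exponentially small probability. Proofs for this section are in Appendix C.

## 6. Conclusions and future work

**Summary of contributions.** Stable LTI systems of any order and any input and output dimensions carry an explicit prior that is independent of the canonical form. A gain bound makes it proper. In the SISO case it gives an exactly known law to the Hankel singular values.

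**Limitations.** The closed forms assume white inputs. They cover zero process noise and unknown process noise in innovations form, but not the submodel with a known nonzero process covariance. The spectral law and the growth estimate are SISO results. We have not tested the sampling efficiency of these priors.

**Extensions and future work.** We do not determine whether $(n!V_n)^{1/n}$ converges, or how $V_{n,m,p}$ grows for MIMO systems. It also remains to decide whether Rissanen's expression gives the minimax regret on the whole noncompact ball $\mathcal B_\gamma$.

## Appendix A. Proofs for Sections 2–3

### A.1. Proof of Lemma 2.2

(a) Each of these forms fixes $n^2$ entries of $\theta$ and leaves the others free. Hence $j$ is the absolute determinant of the map from $S$ to the entries of $\Gamma(S)$ in the fixed positions.

For a selection form, let $s_{ik}$ be the column of $S$ indexed by the basis vector $A^kb_i$. The relevant columns of $\Gamma(S)$ are $-s_{i0}$ and $As_{ik}-s_{i,k+1}$. This map is block triangular with diagonal blocks $-I$.

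The controller form fixes $B$ and the first $n-1$ rows of $A$. Let $s_i$ be the rows of $S$. The relevant entries are $-SB$ and $r_i=s_{i+1}-s_iA$ for $i<n$. The change of variables $S\mapsto(s_1,r_1,\dots,r_{n-1})$ has unit determinant. When all $r_i$ vanish, $(SB)^\top=s_1[B,AB,\dots,A^{n-1}B]$, and this controllability matrix has determinant $\pm1$.

Transposition and state permutations preserve $j$.

(b) At $g=I$ this is the definition of $j$. In general, write nearby group elements as $(I+S)g$, so that $dS=d_Hg$. The linear map $\theta\mapsto g\cdot\theta$ has absolute determinant $|\det g|^{p-m}$. ∎

### A.2. Euclidean coordinates for the Fisher metric

Put $\phi=C(zI-\bar A)^{-1}$ and $\psi=(zI-A)^{-1}B$. For an $(n+p)\times(n+m)$ matrix $M$, define
$$\mathcal R(M)=\begin{pmatrix}\phi&I\end{pmatrix}M\begin{pmatrix}\psi\\ I\end{pmatrix}.$$
We have $H^{-1}=I-\phi K$ and $H^{-1}C(zI-A)^{-1}=\phi$. Differentiating $G$ therefore gives
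$$H^{-1}\delta G+\Delta=\mathcal R(M),\qquad M=\begin{pmatrix}\delta A-K\delta C&\delta B\\ \delta C&\Delta\end{pmatrix}. \tag{A.1}$$
Here $\Delta$ is an auxiliary $p\times m$ matrix. Since $H^{-1}\delta G$ has no constant term,
$$\|\mathcal R(M)\|_2^2=\|H^{-1}\delta G\|_2^2+\|\Delta\|^2. \tag{A.2}$$
The orbit direction $\Gamma(S)$ corresponds to
$$M_S=\begin{pmatrix}\bar AS-SA&-SB\\ CS&0\end{pmatrix},\qquad \mathcal R(M_S)=0.$$

Normalize the two sides separately:
$$A_1=Q^{1/2}\bar AQ^{-1/2},\quad C_1=CQ^{-1/2},\quad A_2=P^{-1/2}AP^{1/2},\quad B_2=P^{-1/2}B.$$
Then $A_1^\top A_1+C_1^\top C_1=I$ and $A_2A_2^\top+B_2B_2^\top=I$. As in the construction of orthonormal rational bases [7], complete the first pair to an orthogonal matrix $U$. Define
$$U=\begin{pmatrix}A_1&B_1\\ C_1&D_1\end{pmatrix},\qquad N(M)=U^\top\begin{pmatrix}Q^{1/2}&0\\0&I\end{pmatrix}M\begin{pmatrix}P^{1/2}&0\\0&I\end{pmatrix}.$$

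**Lemma A.1.** *(i) If $N=N(M)$ has upper left block $N_{11}=0$, then $\|\mathcal R(M)\|_2=\|N\|$.*

*(ii) With $\tilde S=Q^{1/2}SP^{1/2}$, we have $N(M_S)_{11}=\tilde S-A_1^\top\tilde SA_2$. This map of $\tilde S$ has determinant $\Pi$.*

*Proof.* Put $\phi_1=C_1(zI-A_1)^{-1}$ and $\psi_2=(zI-A_2)^{-1}B_2$. Since $\phi_1A_1+C_1=z\phi_1$, the condition $N_{11}=0$ gives
$$\mathcal R(M)=z\phi_1N_{12}+(D_1+\phi_1B_1)\,w,\qquad w=N_{22}+N_{21}\psi_2.$$
This is the $z$-transform of the output $\eta_t$ of
$$\begin{pmatrix}\xi_{t+1}\\ \eta_t\end{pmatrix}=U\begin{pmatrix}\xi_t\\ w_t\end{pmatrix},\qquad \xi_0=N_{12}.$$
Orthogonality gives $\|\xi_{t+1}\|^2+\|\eta_t\|^2=\|\xi_t\|^2+\|w_t\|^2$, and stability gives $\xi_t\to0$. Summing over $t$,
$$\|\mathcal R(M)\|_2^2=\|N_{12}\|^2+\|w\|_2^2.$$
The pair $(A_2,B_2)$ has identity Gramian, so $\|w\|_2^2=\|N_{22}\|^2+\|N_{21}\|^2$. This proves (i).

For (ii), the block equals $A_1^\top(A_1\tilde S-\tilde SA_2)+C_1^\top C_1\tilde S$. The matrices $A_1$ and $A_2$ are similar to $\bar A$ and $A$. ∎

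By (ii), every $N(M)$ has a unique decomposition
$$N(M)=N^\circ+N(M_{S'}),\qquad N^\circ_{11}=0. \tag{A.3}$$
By (i), $\|\mathcal R(M)\|_2=\|N^\circ\|$.

### A.3. Proof of Theorem 3.1

Insert $\delta\theta=\partial_\vartheta\theta\,\delta\vartheta+\Gamma(S)$ in (A.1). The map $(\delta\vartheta,\Delta,S)\mapsto M$ has absolute determinant $j$. The map $M\mapsto N(M)$ has absolute determinant
$$(\det Q)^{(n+m)/2}(\det P)^{(n+p)/2}.$$
By Lemma A.1(ii), the map $N\mapsto(N^\circ,Q^{1/2}S'P^{1/2})$ defined by (A.3) has absolute determinant $1/\Pi$.

The composite of these three maps is block triangular. Indeed, changing $S$ leaves $N^\circ$ fixed and changes $S'$ by the same amount. The diagonal block belonging to $S$ has determinant $(\det P\det Q)^{n/2}$. Hence the other diagonal block, $(\delta\vartheta,\Delta)\mapsto N^\circ$, has absolute determinant
$$j\,(\det Q)^{m/2}(\det P)^{p/2}/\Pi.$$
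By (A.2), $\|N^\circ\|^2=\delta\vartheta^\top\mathcal I\,\delta\vartheta+\|\Delta\|^2$. This determinant is therefore $\sqrt{\det\mathcal I}$. ∎

### A.4. Proof of Corollary 3.3

Let $\rho(\theta)=(\det P)^{p/2}(\det Q)^{m/2}/\Pi$. Then $\rho(g\cdot\theta)=|\det g|^{m-p}\rho(\theta)$. Lemma 2.2(b) and Theorem 3.1 give $\rho\,d\theta=d\mathrm{Vol}\,d_Hg$.

The remaining factor of the density is $(\det P)^{n/2}e^{-\operatorname{tr}P}$. At $g\cdot\theta$ it equals $|\det h|^ne^{-\|h\|^2}$, where $h=g^{-1}P(\theta)^{1/2}$. Haar measure on $\mathrm{GL}(n)$ is invariant under inversion and translations. The integral of this factor over $g$ is thus $\int e^{-\|h\|^2}dh$, which is finite and independent of $\theta$. ∎

### A.5. Proof of Theorem 3.4 and Corollary 3.5

Applying a fixed similarity to a canonical form gives another canonical form, so we may work at the given realization. In terms of (A.1),
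$$\delta f=\langle U^\top\Lambda,N(M)\rangle,\qquad \Lambda=\begin{pmatrix}Q^{-1/2}f_AP^{-1/2}&Q^{-1/2}f_B\\ (f_C+K^\top f_A)P^{-1/2}&0\end{pmatrix}.$$
Invariance of $f$ allows us to replace $N(M)$ by $N^\circ$. The variance $\mathsf v(f)$ is the maximum of $(\delta f)^2$ subject to $\delta\vartheta^\top\mathcal I\,\delta\vartheta+\|\Delta\|^2\le1$, that is, subject to $\|N^\circ\|\le1$. Hence
$$\mathsf v(f)=\|\Lambda\|^2-\|(U^\top\Lambda)_{11}\|^2.$$
Since $\bar A^\top+C^\top K^\top=A^\top$,
$$(U^\top\Lambda)_{11}=Q^{-1/2}(A^\top f_A+C^\top f_C)P^{-1/2}.$$
This proves the theorem.

For the corollary, $\delta\lambda=\ell^*\delta A\,r$. Adding the formulas for the real and imaginary parts amounts to using complex Frobenius norms with $f_A=\bar\ell r^\top$ and $f_B=f_C=0$. Finally, $A^\top f_A=\lambda f_A$. ∎

## Appendix B. Proof of Theorem 4.1

### B.1. Part (a)

Multiplying $G$ by $\gamma$ multiplies Fisher lengths by $\gamma$, and $\mathcal B_1$ has nonempty interior. It remains to prove $\mathrm{Vol}(\mathcal B_1)<\infty$. The case $m=p=1$ is proved in Appendix C.2, which does not use this appendix. Assume $m+p\ge3$. Below, $c$ denotes positive constants that depend only on $n,m,p$.

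We lift the volume to a Gaussian integral over descriptor realizations. Let $\zeta=(\mathsf E,\mathsf A,\mathsf B,\mathsf C)$ range over matrices of sizes $n\times n$, $n\times n$, $n\times m$, and $p\times n$. Put
$$R_1=\mathsf E\mathsf E^\top-\mathsf A\mathsf A^\top-\mathsf B\mathsf B^\top,\qquad R_2=\mathsf E^\top\mathsf E-\mathsf A^\top\mathsf A-\mathsf C^\top\mathsf C.$$
Let $\varphi_\epsilon$ be the centered isotropic Gaussian density of variance $\epsilon$ on symmetric matrices. Define
$$J_\epsilon=\int e^{-\|\zeta\|^2}\varphi_\epsilon(R_1)\,\varphi_\epsilon(R_2)\,d\zeta.$$

**Step 1: $J_\epsilon$ is bounded uniformly in $\epsilon$.** Insert
$$\varphi_\epsilon(R)=c\int e^{\mathrm i\operatorname{tr}(XR)-\epsilon\|X\|^2/2}\,dX$$
for both factors, with symmetric variables $X$ and $Y$. Fubini's theorem applies. In eigenbases of $X$ and $Y$, with eigenvalues $x_i$ and $y_k$, the integral over $\zeta$ factors over the matrix entries. Write $\langle t\rangle=(1+t^2)^{1/2}$. The modulus of that integral is
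$$c\prod_{i,k}\langle x_i+y_k\rangle^{-1}\prod_i\langle x_i\rangle^{-m/2}\prod_k\langle y_k\rangle^{-p/2}.$$
Passing from $X,Y$ to their eigenvalues introduces two Vandermonde factors. Cauchy's determinant formula gives
$$\frac{\prod_{i<k}|x_i-x_k|\,|y_i-y_k|}{\prod_{i,k}\langle x_i+y_k\rangle}=\left|\det\left[\frac1{1+\mathrm i(x_i+y_k)}\right]\right|.$$
Expanding this determinant over permutations, we obtain
$$J_\epsilon\le c\left(\iint\frac{dx\,dy}{\langle x+y\rangle\langle x\rangle^{m/2}\langle y\rangle^{p/2}}\right)^n.$$
By symmetry, suppose $p\ge2$. The three factors of the integrand belong to $L^{5/4}$, $L^{5/2}$, and $L^{5/4}$. The reciprocal exponents sum to $2$, so Young's convolution inequality shows that the integral is finite.

**Step 2: $J_\epsilon$ controls the volume.** Partition $\mathcal S$ into finitely many Borel sets, each contained in one selection form. Consider
$$(\vartheta,g_1,g_2)\mapsto\zeta=(g_1g_2,\ g_1Ag_2,\ g_1B,\ Cg_2),\qquad g_1,g_2\in\mathrm{GL}(n).$$
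This map is injective, because $(\mathsf E^{-1}\mathsf A,\mathsf E^{-1}\mathsf B,\mathsf C)=g_2\cdot\theta(\vartheta)$ determines $\vartheta$ and $g_2$.

At $g_1=g_2=I$ its absolute Jacobian is $j=1$, as one sees by substituting $\delta g_2=S$ and $\delta g_1=\delta\mathsf E-S$. By equivariance, the absolute Jacobian in general is $|\det g_1|^{n+m}|\det g_2|^{n+p}$.

Use the polar decompositions $g_1=O_1\hat Q^{1/2}$ and $g_2=\hat P^{1/2}O_2$. The integrand does not depend on the orthogonal factors. Integrating them out replaces $dg_1\,dg_2$ by $c(\det\hat P\det\hat Q)^{-1/2}d\hat P\,d\hat Q$, and we may take
$$R_1=\hat Q^{1/2}(\hat P-A\hat PA^\top-BB^\top)\hat Q^{1/2},$$
$$R_2=\hat P^{1/2}(\hat Q-A^\top\hat QA-C^\top C)\hat P^{1/2}.$$

For fixed $\vartheta$, the map $(\hat P,\hat Q)\mapsto(R_1,R_2)$ vanishes at $(P,Q)$. Its derivative there is block diagonal, with determinant
$$(\det PQ)^{(n+1)/2}\prod_{i\le k}(1-\lambda_i\lambda_k)^2=(\det PQ)^{(n+1)/2}\,\Pi\,\det(I-A^2),$$
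where the $\lambda_i$ are the eigenvalues of $A$. Restrict the integral to a neighborhood of $(P,Q)$ on which this map is a diffeomorphism, and let $\epsilon\to0$. Fatou's lemma in $\vartheta$ and Theorem 3.1 give
$$\liminf_{\epsilon\to0}J_\epsilon\ge c\int_{\mathcal S}\frac{e^{-\|\zeta\|^2}}{\det(PQ)\det(I-A^2)}\,d\mathrm{Vol},$$
with $\zeta$ evaluated at $(\hat P,\hat Q)=(P,Q)$.

On $\mathcal B_1$ we have $\det(PQ)\le1$ and $0<\det(I-A^2)\le2^n$. Since $R_1=R_2=0$, we also have
$$\|\zeta\|^2\le3\|\mathsf E\|^2=3\operatorname{tr}(PQ)\le3n.$$
The integrand is therefore bounded below on $\mathcal B_1$. Together with Step 1, this proves (a). ∎

### B.2. Parts (b) and (c)

For (b), use the form in which $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ has distinct ordered entries and the first column of $B$ consists of ones. As in A.1, its gauge factor is $j=\prod_{i\ne k}|\lambda_i-\lambda_k|$.

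Let $\lambda_1=1-\delta$, and write the first column of $C$ as $\delta^{1/2}h$. Let $h$ range over a small box that excludes zero. Let all other parameters range over a small compact box on which the remaining subsystem of order $n-1$ is stable and minimal, with distinct poles.

These systems have bounded $H_2$ norm. As $\delta\to0$, uniformly over the boxes,
$$P_{11}\asymp\delta^{-1},\qquad Q_{11}\asymp1,\qquad P_{1k}=O(1),\qquad Q_{1k}=O(\delta^{1/2})\quad(k>1).$$
Hence $\det P\asymp\delta^{-1}$, $\det Q\asymp1$, $\Pi\asymp\delta$, and $j\asymp1$. The first column of $C$ ranges over a set of measure comparable to $\delta^{p/2}$. By (3.1), the volume is at least a constant multiple of
$$\int_0^{\delta_0}\delta^{-p/2}\,\delta^{-1}\,\delta^{p/2}\,d\delta=\infty.$$
Scaling gives the result for every $\gamma$.

For (c), we have $\|H^{-1}\delta G\|_2\le\gamma\|\delta G\|_2$ and $\sigma_1(G)\le\|G\|_\infty\le\gamma$ on the given set. Its volume is therefore at most $\gamma^d$ times the output-error volume of $\mathcal B_\gamma$ with $m$ inputs. ∎

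## Appendix C. Proofs for Section 5

### C.1. Proof of Theorem 5.1

Let $W=\sum_{k\ge0}A^kBCA^k$ be the cross Gramian, and put $W'=AW$. Let $\mathcal O$ and $\mathcal C$ be the infinite observability and controllability matrices. Then
$$\mathcal H=\mathcal O\mathcal C,\qquad \mathcal H'=\mathcal OA\mathcal C,\qquad W=\mathcal C\mathcal O.$$
Thus $W$ and $W'$ have eigenvalues $\mu$ and $\nu$. The equation $W=AWA+BC$ gives
$$W^2-W'^2=BCW. \tag{C.1}$$

**Step 1: the coordinates.** We include a short proof of this part of [4].

The operator $\mathcal H^2-\mathcal H'^2$ is positive semidefinite of rank one, so $\sigma_1\ge\tau_1\ge\dots\ge\sigma_n\ge\tau_n$. We have $(\mu,\nu)\in\mathcal D$ exactly when $\det A\ne0$ and the matrices $W^2,W'^2$ share no eigenvalue. This condition is the nonvanishing of a rational function of the controller coefficients. Once it is shown to hold somewhere, it holds on an open set with null complement.

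Given $(\mu,\nu)\in\mathcal D$, put $W=\operatorname{diag}(\mu)$ and choose a real vector $h$ with
$$h_i^2=\frac{\prod_k(\mu_i^2-\nu_k^2)}{\prod_{k\ne i}(\mu_i^2-\mu_k^2)}>0.$$
Partial fractions show that $W^2-hh^\top$ has eigenvalues $\nu_k^2$. Let $W'$ be its symmetric square root with eigenvalues $\nu_k$. Set
$$A=W'W^{-1},\qquad B=h,\qquad C=h^\top W^{-1}.$$
Then
$$A^\top A+C^\top C=I,\qquad AW^2A^\top+hh^\top=W^2,\qquad AWA+BC=W.$$

The first identity shows that $A$ is a contraction. Suppose $Av=\lambda v$ with $|\lambda|=1$ and $v\neq0$. Then $A^\top v=\bar\lambda v$. The second identity gives $h^\top v=0$, and then $AW^2v=\lambda W^2v$. The eigenspace is thus invariant under $W^2$, so it contains a coordinate vector. This contradicts $h_i\ne0$.

Hence $A$ is stable, and $W$ is its cross Gramian by the third identity. The Hankel operator has $n$ nonzero eigenvalues, so the system is minimal. This proves surjectivity.

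For injectivity, define $\Psi(A,B,C)=(W^2,B,CW)$. By (C.1), the transfer function of this new triple is
$$\frac{b'(z)}{a'(z)}=\frac{\prod_i(z-\nu_i^2)}{\prod_i(z-\mu_i^2)}-1,\qquad a'(z)=\prod_i(z-\mu_i^2). \tag{C.2}$$
There is no cancellation, so $(\mu,\nu)$ determines $\Psi(\theta)$ up to similarity. The triple $\Psi(\theta)$ gives $W^2$ and $W'^2$. The prescribed eigenvalues determine their square roots, and hence $A$ and $C$.

**Step 2: the Jacobian of $\Psi$.** With a free $n\times n$ matrix $Z$, consider
$$\Xi(A,B,C,Z)=\bigl(Z^2,\ B,\ CZ,\ Z^2-(AZ)^2-BCZ\bigr).$$
We compute its absolute Jacobian at $Z=W$ in two ways. Put
$$L=\prod_{i,k}|\mu_i+\mu_k|\,|\nu_i+\nu_k|.$$

First, $\Xi$ is the composite of $(A,C)\mapsto(AZ,CZ)$, the squaring of $Z$ and $AZ$, and a map of unit absolute Jacobian. This gives $|\det W|^{n+1}L$.

Second, the last component of $\Xi$ is $(Z-AZA-BC)Z$. It vanishes on the graph $Z=W(\theta)$, where its derivative in $Z$ has absolute determinant $\Pi\,|\det W|^n$. On that graph, the other components equal $\Psi$. This gives $|\det D\Psi|\,\Pi\,|\det W|^n$.

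Comparing the two expressions,
$$|\det D\Psi|=L\,|\det W|/\Pi. \tag{C.3}$$

**Step 3: the density.** Let $(a,b)$ be the controller coefficients of $\theta$. Those of $\Psi(\theta)$ are $(a',b')$ in (C.2). Lemma 2.2, whose proof does not use stability, shows that Lebesgue measure on minimal SISO triples is $da\,db\,d_Hg$. Since $\Psi$ commutes with similarities, it acts on the coordinate $g$ by a translation. Therefore $da'\,db'=|\det D\Psi|\,da\,db$.

We have $|\det W|=\prod_i\sigma_i=(\det PQ)^{1/2}$. Theorem 3.1 and (C.3) now give
$$d\mathrm{Vol}=\frac{|\det W|}{\Pi}\,da\,db=\frac{da'\,db'}{L}.$$
The monic polynomials $a'$ and $a'+b'$ have roots $\mu_i^2$ and $\nu_i^2$. The Vandermonde Jacobian of the map from roots to coefficients yields
$$da'\,db'=\prod_i|4\mu_i\nu_i|\prod_{i<k}|\mu_i^2-\mu_k^2|\,|\nu_i^2-\nu_k^2|\;d\mu\,d\nu.$$
Division by $L$ gives (5.1), whose factors are positive on $\mathcal D$. The Jacobian never vanishes, so the bijection of Step 1 is a diffeomorphism. ∎

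### C.2. Proof of Corollary 5.2 and finiteness of $V_n$

Schur's identity (see [18]) states that, for even $n$,
$$\prod_{i<k}\frac{\mu_i-\mu_k}{\mu_i+\mu_k}=\operatorname{Pf}\left[\frac{\mu_i-\mu_k}{\mu_i+\mu_k}\right].$$
For odd $n$, append $\mu_{n+1}=0$, which borders the matrix by ones. Each variable occurs once in each term of a Pfaffian, so we may average over signs entry by entry. The density of $(\sigma,\tau)$ on the interlacing region is therefore
$$4^n\operatorname{Pf}[\kappa(\sigma_i,\sigma_k)]\operatorname{Pf}[\kappa(\tau_i,\tau_k)]. \tag{C.4}$$

Integrate $\tau_i$ over $(\sigma_{i+1},\sigma_i)$, with $\sigma_{n+1}=0$, again entry by entry. Then replace each of the first $n$ rows and columns by its sum with the later ones among them. This preserves the Pfaffian. For $i<k\le n$, the resulting entry is
$$\int_{\sigma_k}^{\sigma_i}\!\!\int_0^{\sigma_k}\kappa(x,y)\,dy\,dx=\Phi(\sigma_i,\sigma_k).$$
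For odd $n$, the border becomes $\sigma_i$. This proves the corollary.

For finiteness, note that $|\kappa(x,y)|\le1/|x-y|$ on $[0,1]^2$. Let $g_1,\dots,g_{2n-1}$ be the successive gaps of $\sigma_1>\tau_1>\dots>\tau_n$. On $\mathcal B_1$, every term in the product of the two Pfaffians in (C.4) is bounded in modulus by
$$\prod_{i<n}\frac1{(\sigma_i-\sigma_{i+1})(\tau_i-\tau_{i+1})}=\prod_{i=1}^{2n-2}\frac1{g_i+g_{i+1}}\le\prod_{i=1}^{2n-1}g_i^{-1+1/(2n-1)}. \tag{C.5}$$
The last step uses $g_i+g_{i+1}\ge g_i^{1-i/(2n-1)}g_{i+1}^{i/(2n-1)}$. The right side is integrable, so $V_n<\infty$. ∎

### C.3. Proof of Theorem 5.3

Put
$$\tilde V_n=\int_{\mathcal B_1}\prod_i\sigma_i^{-1/2}\,d\mathrm{Vol}\ \ge V_n.$$
It suffices to prove $V_n\ge c_1^n/n!$ and $\tilde V_n\le c_2^n/n!$. The probability bound then follows from scaling and Markov's inequality.

**Reduction to even order.** Changing the sign of $\mu_1$ inverts the product of the factors in (5.1) that contain it. The average over this sign is therefore at least one, and the same holds for $\nu_1$. By homogeneity,
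$$V_{n+1}\ge4V_n\int_{1>\sigma>\tau>0}\tau^{2n}\,d\tau\,d\sigma\ge\frac{V_n}{(n+1)^2}.$$
The same inequality holds for $\tilde V_n$, whose degree of homogeneity is $3n/2\le2n$. Since $V_1=2$, it is enough to treat even $n$.

**Lower bound.** Keep only the sign patterns in which $\mu_{2i-1}$ and $\mu_{2i}$ have opposite signs for every $i$. Average over the $2^{n/2}$ orientations of these pairs. The logarithm of each factor joining different pairs has mean zero. By Jensen's inequality, the sum of the $\mu$-product over all signs is at least
$$2^{n/2}\prod_{i=1}^{n/2}\frac{\sigma_{2i-1}+\sigma_{2i}}{\sigma_{2i-1}-\sigma_{2i}}.$$

Restrict to $\tau_n>1/2$. The numerators are then at least $1$, and the denominators sum to at most $1/2$. By the arithmetic–geometric mean inequality, the display is at least $(2n)^{n/2}$. The same bound holds for $\nu$. The restricted region has Lebesgue measure $4^{-n}/(2n)!$, so
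$$V_n\ge\frac{(2n)^n}{4^n(2n)!}\ge\frac{8^{-n}}{n!}.$$

**Upper bound.** Let $\kappa_\eta=\kappa\,\mathbf 1_{|x-y|>\eta}$, regarded as an operator on $L^2(0,1)$. We have
$$\kappa(x,y)=\frac12\,\frac{x-y}{x+y}+\frac12\,\frac{x+y}{x-y}.$$
Convolution with $\mathbf 1_{|t|>\eta}/t$ has norm at most $\pi$, since its Fourier multiplier has modulus $|2\int_{\eta|\xi|}^\infty t^{-1}\sin t\,dt|$. Hence $\|\kappa_\eta\|_{\mathrm{op}}\le\beta:=\pi+\tfrac12$.

Let $w$ be a bounded weight with $0\le w(x)\le x^{-1/2}$. Define
$$\mathcal T_wf(x)=w(x)\int_0^xf(t)\,dt,\qquad F=\mathcal T_w\kappa_\eta\mathcal T_w^*.$$
Multiply (C.4) by $\prod_iw(\sigma_i)$ and replace $\kappa$ by $\kappa_\eta$. Integrating over $\tau$ as in C.2, and then symmetrizing in $\sigma$, gives
$$Z_\eta=\frac{4^n}{n!}\int_{[0,1]^n}\operatorname{Pf}[\kappa_\eta(\sigma_i,\sigma_k)]\operatorname{Pf}[F(\sigma_i,\sigma_k)]\,d\sigma.$$
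By (C.5) and dominated convergence, $Z_\eta\to\int_{\mathcal B_1}\prod_iw(\sigma_i)\,d\mathrm{Vol}$ as $\eta\to0$.

The operator $F$ is real, antisymmetric, and of trace class. It therefore has an expansion
$$F=\sum_l\alpha_l\,(f_{2l-1}\otimes f_{2l}-f_{2l}\otimes f_{2l-1}),$$
where the $f_a$ are orthonormal and $\alpha_l=s_{2l-1}(F)$. Here $s_l$ denotes the $l$th singular value. The inequality $s_{2l-1}(XY)\le s_l(X)s_l(Y)$ gives
$$\alpha_l\le\beta\,s_l(\mathcal T)^2,$$
where $\mathcal T$ is the operator $\mathcal T_w$ with $w=x^{-1/2}$.

For a set $E$ of $n/2$ indices, write $E'=\{2l-1,2l:l\in E\}$. Expanding the Pfaffian gives, in $L^2([0,1]^n)$,
$$\operatorname{Pf}[F(\sigma_i,\sigma_k)]=\sum_E\Bigl(\prod_{l\in E}\alpha_l\Bigr)\det[f_a(\sigma_i)]_{a\in E',\,i\le n}.$$
De Bruijn's identity [2] states that
$$\frac1{n!}\int\operatorname{Pf}[\kappa_\eta(\sigma_i,\sigma_k)]\det[f_a(\sigma_i)]\,d\sigma=\operatorname{Pf}[\langle f_a,\kappa_\eta f_b\rangle]_{a,b\in E'}.$$
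The right side has modulus at most $\beta^{n/2}$. Consequently,
$$|Z_\eta|\le(4\beta)^n\sum_E\prod_{l\in E}s_l(\mathcal T)^2.$$

The kernel of $\mathcal T^*\mathcal T$ is $-\log\max(x,y)$. Its eigenfunctions for the eigenvalue $\lambda$ are bounded solutions of $\lambda(xf')'=-f$ with $f(1)=0$. They are therefore multiples of the Bessel function $J_0(2\sqrt{x/\lambda})$. The product formula for $J_0$ gives
$$\prod_l\bigl(1+z\,s_l(\mathcal T)^2\bigr)=\sum_{k\ge0}\frac{z^k}{(k!)^2}.$$
It follows that
$$|Z_\eta|\le\frac{(4\beta)^n}{((n/2)!)^2}\le\frac{(8\beta)^n}{n!}.$$
Let $\eta\to0$, and then let $w$ increase to $x^{-1/2}$. Monotone convergence yields $\tilde V_n\le(8\pi+4)^n/n!$. ∎
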